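# A PHASE TRANSITION IN THE GOH–GOODMAN UNCERTAINTY PRINCIPLE FOR CONVEX WINDOWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh and Goodman showed that a unit vector $f$ of $L^p$ can be close to both $gf$ and $H*f$, where $\|g\|_\infty=1$, only if $\|g\|_p\|H\|_q$ is not much smaller than $1$. Here $\frac1p+\frac1q=1$. We find the true size of this product on $\mathbb R^d$, for $d\ge2$, $1\le p<\infty$, and windows $g$ for which $\{|g|>1/2\}$ is convex. As the error $\epsilon$ tends to zero, the least possible product is comparable to $(\log\frac1\epsilon)^\gamma$. The exponent $\gamma$ equals $\frac d2$ for $p<\frac{2d}{d+1}$ and $\frac dp$ for $p>\frac{2d}{d+1}$. At $p=\frac{2d}{d+1}$ it equals $\frac d2+\frac{d-1}{2d}$, strictly between the two one-sided limits. If the kernels are required to satisfy $|\widehat H|\le1$, the exponent is $\frac dp$ throughout. The exponent $\gamma$ also determines the worst-case amplification of noise when a signal is recovered after erasure of a convex set.

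**Keywords.** Uncertainty principles, convolution kernels, critical exponent, signal recovery

## 1. Introduction

An uncertainty principle limits the extent to which a function and its Fourier transform can both be localized. In the version of Donoho and Stark [5], if a unit vector of $L^2(\mathbb R)$ lies within $\eta$ of a function supported on $T$, and within $\epsilon$ of a function with spectrum in $W$, then $|T|^{1/2}|W|^{1/2}\ge1-\epsilon-\eta$. Smith [9] carried this over to $L^p$, $1\le p\le2$, on locally compact Abelian groups.

In [6, Corollary 2.1], Goh and Goodman replaced the two sets by a window $g\in L^p$ with $\|g\|_\infty=1$ and a kernel $H\in L^q$, where $\frac1p+\frac1q=1$. They proved that if $f,F\in L^p$ satisfy
$$\|f\|_p=1,\quad \|f-F\|_p\le\delta,\quad \|f-H*F\|_p\le\epsilon,\quad \|f-gf\|_p\le\eta, \tag{1.1}$$
then
$$\|g\|_p\|H\|_q(1+\delta)\ge1-\epsilon-\eta. \tag{1.2}$$
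The characteristic function of a compact open subgroup of measure $1$ gives equality, with all errors zero. On $\mathbb R^d$ there is no such subgroup, and we ask how fast the product must grow as the errors tend to zero.

For $p=2$ this is a question about the constant in the inequality of Amrein and Berthier [2], which bounds $\|f\|_2$ by the norms of $f$ outside $T$ and of $\widehat f$ outside $W$. Nazarov [8] obtained the constant $C\exp(C|T||W|)$ on the line. A theorem of Jaming [7] gives $C\exp(C(|T||W|)^{1/d})$ on $\mathbb R^d$ when $T$ is a ball. Applied to $W=\{|\widehat H|>1/2\}$, it yields the case $p=2$ of our lower bound, for which we claim no novelty. There is also an $L^p$ inequality in [7] for $p<2$, with a constant exponential in $|T||W|$, for functions with spectrum in $W$. For $p<2$, however, a kernel in $L^q$ need not have a function as its Fourier transform, and $\|H\|_q$ gives no bound on the measure of such a set $W$.

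In Corollaries 2.1 and 2.2 we answer the question for $d\ge2$, $1\le p<\infty$ and *convex windows*, meaning those for which $\{|g|>1/2\}$ is convex. These include Gaussians and characteristic functions of convex bodies. When $\delta=\eta=\epsilon$ is small, the least possible product is comparable to $(\log\frac1\epsilon)^\gamma$, where
$$p_d=\frac{2d}{d+1},\qquad 
\gamma=\begin{cases} d/2, & 1\le p<p_d,\\ d/2+1/q, & p=p_d,\\ d/p, & p_d<p<\infty.\end{cases} \tag{1.3}$$
In the plane, for example, $\gamma=1$ for $p<4/3$ and $\gamma=5/4$ at $p=4/3$, while $\gamma\to3/2$ as $p$ decreases to $4/3$. If we require $\widehat H$ to be a characteristic function, as in [5] and [9], the exponent is always $d/p$. The transition is thus a feature of the general kernels introduced in [6].

The exponent $2d/(d-1)$ conjugate to $p_d$ is familiar from uniqueness theorems. Agranovsky and Narayanan [1] proved that a function in $L^q$, $q\le2d/(d-1)$, vanishes if its spectrum lies on a $C^1$ hypersurface. Spheres show that this fails for larger $q$; see [4] for recent developments. We need instead an estimate near the set where an entire function is exponentially small, with sharp dependence on the growth of the function. Lemma 2.1 provides it. Our passage from weighted $L^2$ norms to $L^p$ follows an idea of Beurling [3], and our count of independent translates for $p<p_d$ is in the spirit of [2]. The matching examples in Theorem 2.2 for $p\le p_d$ use a signal whose Fourier transform vanishes on about $\log\frac1\epsilon$ spheres. The multiplier $\widehat H$ can be altered near these spheres at almost no cost in accuracy, and we use this freedom to reduce $\|H\|_q$.

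Goh and Goodman also showed that a truncated, noisy signal can be stably recovered when the uncertainty product is less than one. In Section 3 we prove that, for a convex erased set, stable recovery is possible for every value $s$ of the product. For large $s$, the logarithm of the worst-case stability constant is comparable to $s^{1/\gamma}$.

## 2. Uncertainty principles

Throughout, $d\ge2$, $1\le p<\infty$, and $\gamma$ is given by (1.3). We put $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx$ and write $\check h$ for the inverse transform. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $p$, and they may change from line to line. We shall often use the estimate
$$|\check h(x)|\le C(1+|x|)^{-d-1}\max_{|\alpha|\le d+1}\|\partial^\alpha h\|_1. \tag{2.1}$$
All our lower bounds for the product come from the following result.

**Theorem 2.1.** *Let $T\subset\mathbb R^d$ be a convex set of finite measure and let $H\in L^q$. If $f$ and $H*f$ belong to $L^p$, then*
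$$\|f\|_p\le C\exp\Big(C\big(|T|^{1/p}\|H\|_q\big)^{1/\gamma}\Big)\Big(\|f\|_{L^p(\mathbb R^d\setminus T)}+\|f-H*f\|_p\Big). \tag{2.2}$$
*If in addition $\widehat H$ is a function with $|\widehat H|\le1$, then (2.2) holds with $d/p$ in place of $\gamma$.*

The proof rests on a lemma about entire functions. Put $I=[-1,1]^d$, and fix a nonzero smooth function $w$ supported in $I$ with $0\le w\le1$.

**Lemma 2.1.** *Let $a,N\ge1$, and let $G$ be entire on $\mathbb C^d$ with*
$$|G(z)|\le e^{aN}\ \text{ for }\max_j|z_j|\le4,\qquad \max_I|G|\ge e^{-aN}. \tag{2.3}$$
*Then, with constants that may also depend on $a$,*
$$\int_I\big|\log|G|\big|\le CN. \tag{2.4}$$
*Moreover there is a smooth function $\psi$ on $\mathbb R^d$, vanishing near the real zeros of $G$, such that*

*(i) $0\le\psi\le w$ and $\int\psi\ge\frac34\int w$;*

*(ii) the derivatives of $\psi$ and $\psi/G$ of orders $0,\dots,d+1$ are bounded by $e^{CN}$;*

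*(iii) $\|\check\psi\|_p\le C$ if $p>p_d$, and $\|\check\psi\|_p\le CN^{1/p-1/2}$ if $p=p_d$.*

**Proof:** A nonnegative superharmonic function $h$ on the disc $|z|<4$ satisfies
$$\int_{-1}^1h(t)\,dt\le Ch(t_0),\qquad t_0\in[-1,1].$$
By the Riesz decomposition, it suffices to check this for positive harmonic functions and for Green functions. Harnack's inequality covers the former, and also Green functions with pole in $|z|\ge2$. If the pole lies in $|z|<2$, the integral is bounded above and $h(t_0)$ is bounded below by absolute positive constants. Apply this inequality in each variable in turn to $aN-\log|G|$, starting from a point of $I$ where this function is at most $2aN$. This gives (2.4).

Fix a smooth $\Phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a constant $\ell>2$ put
$$v=\max\{0,\ \ell+N^{-1}\log|G|\},\qquad \psi=w\,\Phi(v).$$
By (2.4), the subset of $I$ on which $\Phi(v)\ne1$ has measure at most $C/(\ell-2)$. We fix $\ell$ so large that (i) holds. The function $\Phi(v)$ is smooth on $\mathbb C^d$ and vanishes where $|G|\le e^{(1-\ell)N}$. Hence (ii) follows from the chain rule and Cauchy's estimates for $G$.

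We next prove that
$$\int_{\mathbb R^d}(1+|x|)\,|\check\psi(x)|^2\,dx\le C. \tag{2.5}$$
Fix $\xi'\in[-1,1]^{d-1}$. On $|z|<4$, the function $v(z,\xi')$ is subharmonic and locally Lipschitz, with values in $[0,a+\ell]$. Let $\chi$ be a smooth cutoff supported in this disc. Testing $\Delta v\ge0$ against $\chi^2v$ gives Caccioppoli's inequality
$$\int\chi^2|\nabla v|^2\le4\int v^2|\nabla\chi|^2.$$
Thus $\int_{|z|<3}|\nabla v|^2\le C$. Take a smooth $\rho$ supported in $[-1,1]$ with $\rho(0)=1$, and set
$$h(s,y)=w(s,\xi')\,\rho(y)\,\Phi\big(v(s+iy,\xi')\big).$$
Then $h(s,0)=\psi(s,\xi')$ and $\iint|\nabla h|^2\le C$. If $\tilde h(x_1,y)$ denotes the inverse Fourier transform in $s$, then
$$2\pi|x_1|\,|\tilde h(x_1,0)|^2\le\int_0^\infty4\pi|x_1|\,|\tilde h|\,|\partial_y\tilde h|\,dy\le\int_0^\infty\big(4\pi^2x_1^2|\tilde h|^2+|\partial_y\tilde h|^2\big)\,dy.$$
Integrating in $x_1$ and $\xi'$ and using Plancherel's theorem, we get $\int|x_1||\check\psi|^2\le C$. The other coordinates are treated in the same way. Since $\|\psi\|_2\le\|w\|_2$, (2.5) follows.

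For $p\ge2$, (iii) holds because $\check\psi$ is bounded in $L^2$ and $L^\infty$. For $p<2$, Hölder's inequality and (2.5) give
$$\|\check\psi\|_{L^p(|x|\le R)}\le C\Big(\int_{|x|\le R}(1+|x|)^{-p/(2-p)}\,dx\Big)^{1/p-1/2}.$$
If $p>p_d$, then $p/(2-p)>d$, and we let $R\to\infty$. If $p=p_d$, the integral is at most $C\log(2+R)$. By (ii) and (2.1), we can take $R=e^{CN}$ with $\|\check\psi\|_{L^p(|x|>R)}\le1$. This proves (iii). ■

**Proof of Theorem 2.1:** We may assume that $|T|>0$. By John's theorem, $T$ lies in an ellipsoid of volume at most $d^d|T|$, and we may replace $T$ by this ellipsoid. For an invertible matrix $S$, the substitutions $f\mapsto f(S\,\cdot+x_0)$ and $H\mapsto|\det S|\,H(S\,\cdot)$, with the corresponding change in $T$, preserve the relative errors and the product $|T|^{1/p}\|H\|_q$. They also preserve the condition $|\widehat H|\le1$. So we may take $T$ to be the unit ball and $\|f\|_p=1$.

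Write $M=\|H\|_q$. We shall find $K\ge1$, $N_0$ and $c>0$, depending only on $d$ and $p$, such that for every integer $N\ge N_0$,
$$\|f\|_{L^p(\mathbb R^d\setminus T)}+\|f-H*f\|_p\le e^{-KN}\quad\Longrightarrow\quad M\ge cN^\gamma. \tag{2.6}$$
Applying this to the least $N\ge N_0$ with $cN^\gamma>M$ then gives (2.2). For the second assertion we prove (2.6) with $d/p$ in place of $\gamma$.

Assume the hypothesis of (2.6). Since $\gamma\le d/p\le d$, we may suppose that $M\le N^d$. The constants $C$ below are independent of $K$. Put $u=\chi_Tf$. Then
$$u-H*u=\big[(f-H*f)-(f-u)\big]+H*(f-u). \tag{2.7}$$
The bracket has $L^p$ norm at most $e^{-KN}$, and the last term is bounded by $Me^{-KN}$. For $\mu\in L^1\cap L^\infty$, write $\|\mu\|_*=\|\mu\|_1+\|\mu\|_\infty$. Convolving (2.7) with $\mu$ shows that $\phi=\mu*u$ satisfies
$$\|\phi-H*\phi\|_\infty\le(1+M)e^{-KN}\|\mu\|_*.$$
We shall use only functions $\mu$ with $\|\mu\|_*\le e^{CN}$. For these, a sufficiently large $K$ gives
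$$\|\phi-H*\phi\|_\infty\le1,\qquad\text{and so}\qquad\|\phi\|_\infty\le M\|\phi\|_p+1. \tag{2.8}$$

Next we bound $\|\widehat u\|_\infty$ from below. Let $r=\min\{q,2\}>1$ and $\vartheta=2-2/r$. Convolution with $u$ has norm at most $C$ on $L^1$ and norm $\|\widehat u\|_\infty$ on $L^2$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most $C\|\widehat u\|_\infty^\vartheta$. On $T$ we have $H*u=(\chi_{2T}H)*u$, and $\|\chi_{2T}H\|_r\le CM$. Therefore
$$\|H*u\|_{L^1(T)}\le CM\|\widehat u\|_\infty^\vartheta.$$
Also $|H*u|\le M$, while (2.7) gives $\|H*u\|_{L^p(T)}\ge1/2$ for large $N$. It follows that $2^{-p}\le CM^p\|\widehat u\|_\infty^\vartheta$. As $M\le N^d$, we obtain $\|\widehat u\|_\infty\ge e^{-N}$ for large $N$.

After multiplying $f$ and $H$ by the same character, we may assume that $|\widehat u(0)|\ge e^{-N}$. Since $u$ is supported in the unit ball and $\|u\|_1\le C$, the function $G(z)=\widehat u(Nz)$ satisfies (2.3) with $a$ depending only on $d$ and $p$.

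Take $\psi$ from Lemma 2.1 and define $\mu$ by $\widehat\mu(\xi)=(\psi/G)(\xi/N)$. By (ii) and (2.1), $\|\mu\|_*\le e^{CN}$. Here $\phi(x)=N^d\check\psi(Nx)$, so (i) and (2.8) give
$$cN^d\le\phi(0)\le MN^{d-d/p}\|\check\psi\|_p+1.$$
By (iii), for large $N$ we have $M\ge cN^{d/p}$ if $p>p_d$, and $M\ge cN^{d/p-1/p+1/2}$ if $p=p_d$. In the latter case $d/p=(d+1)/2$, so the exponent equals $d/2+1/q$. This proves (2.6) for $p\ge p_d$.

Now let $p$ be arbitrary and suppose that $|\widehat H|\le1$. For the same $\phi$, the first inequality of (2.8) at the origin reads
$$\Big|\int\psi-\int\widehat H(N\xi)\psi(\xi)\,d\xi\Big|\le N^{-d}.$$
Together with Hölder's inequality and (i), this gives
$$MN^{-d/p}\|\check w\|_p\ge\Big|\int\widehat H(N\xi)w(\xi)\,d\xi\Big|\ge\int\psi-N^{-d}-\int(w-\psi)\ge\frac12\int w-N^{-d}.$$
Thus $M\ge cN^{d/p}$ for large $N$, which proves the second assertion.

It remains to prove (2.6) for $p<p_d$. Divide $[0,1]^d$ into $N^d$ equal cubes. Let $\mathcal V$ be the space of functions that are constant on each cube and zero elsewhere. If $\mu\in\mathcal V$ has values $c_j$ with $\max|c_j|=1$, then
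$$\widehat\mu(N\xi)=N^{-d}\,\widehat\chi_{[0,1]^d}(\xi)\sum_jc_je^{-2\pi ij\cdot\xi}.$$
On $[-\frac12,\frac12]^d$ we have $|\widehat\chi_{[0,1]^d}|\ge(2/\pi)^d$, and the sum has modulus at least $1$ somewhere. Hence $\widehat\mu(Nz)$ also satisfies (2.3), with $a$ depending only on $d$. By Jensen's inequality and (2.4), applied to both factors,
$$\frac1{|I|}\int_I|\widehat\mu(N\xi)G(\xi)|^2\,d\xi\ge\exp\Big(\frac2{|I|}\int_I\log|\widehat\mu(N\xi)G(\xi)|\,d\xi\Big)\ge e^{-CN}.$$
By Plancherel's theorem and homogeneity,
$$\|\mu\|_*\le e^{CN}\|\mu*u\|_2,\qquad\mu\in\mathcal V. \tag{2.9}$$
So $\mathcal V*u$ is a space of dimension $N^d$, consisting of continuous functions supported in $[-1,2]^d$. For an orthonormal basis $\{\phi_k\}$ of this space, there is a point $x_0$ with $\sum_k|\phi_k(x_0)|^2\ge(N/3)^d$. Normalizing $\sum_k\overline{\phi_k(x_0)}\phi_k$ produces $\phi=\mu*u$ with
$$\|\phi\|_2=1,\qquad|\phi(x_0)|\ge(N/3)^{d/2}.$$
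Since $p<2$, we have $\|\phi\|_p\le C$. By (2.9) we may apply (2.8), which gives $(N/3)^{d/2}\le CM+1$. This completes the proof of (2.6). ■

In the setting of (1.2), the theorem takes the following form.

**Corollary 2.1.** *Let $g\in L^p$ be a convex window with $\|g\|_\infty=1$, and let $H\in L^q$. If (1.1) holds with $0<\delta+\epsilon+\eta<c$, then*
$$\|g\|_p\|H\|_q\ge c\Big(\log\frac1{\delta+\epsilon+\eta}\Big)^\gamma.$$
*If $|\widehat H|\le1$, the same holds with $d/p$ in place of $\gamma$.*

**Proof:** Let $T=\{|g|>1/2\}$. Then $|T|^{1/p}\le2\|g\|_p$, and $|f|\le2|f-gf|$ outside $T$. Therefore
$$\|F\|_p\ge1-\delta,\qquad\|F\|_{L^p(\mathbb R^d\setminus T)}\le\delta+2\eta,\qquad\|F-H*F\|_p\le\delta+\epsilon.$$
Apply Theorem 2.1 to $F$ and take logarithms. ■

We now show that none of these exponents can be increased.

**Theorem 2.2.** *For every sufficiently large integer $N$ there are a ball $T$ and Schwartz functions $f\ne0$ and $H$ such that*
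$$\|f\|_{L^p(\mathbb R^d\setminus T)}+\|f-H*f\|_p\le e^{-N}\|f\|_p \tag{2.10}$$
*and $|T|^{1/p}\|H\|_q\le CN^\gamma$.*

We first describe the kernels. Fix a smooth radial function $\Omega(\xi)=\omega(|\xi|^2)$ with values in $[0,1]$, supported in $1\le|\xi|\le5$ and equal to $1$ on $2\le|\xi|\le4$. Fix also a smooth $b\ge0$, supported in $[-1,1]$, with integral $1$. Put $m=2d+4$, and let $\beta$ be the convolution of $b$ with $m$ copies of $\chi_{[0,1]}$. Then $\beta$ is smooth, nonnegative and supported in $[-1,m+1]$. Its integer translates sum to $1$, and $\widehat\beta$ vanishes to order at least $m$ at every nonzero integer.

For $0<\tau<1$, consider the smoothed comb
$$D(t)=\sum_{l\in\mathbb Z}\frac1\tau\,b\Big(\frac{t-l}\tau\Big)=1+\sum_{k\ne0}\widehat b(\tau k)e^{2\pi ikt}. \tag{2.11}$$
Let $J$ be the set of integers $j$ for which the support of $\beta(\cdot-j)$ meets $[N,25N]$. It has at most $CN$ elements. Given shifts $\theta_j\in[0,1]$, define
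$$\nu_j(t)=\beta(t-j)\big(1-D(t-\theta_j)\big),\qquad\widehat H_j(\xi)=\Omega(\xi)\,\nu_j(N|\xi|^2),\qquad H=\sum_{j\in J}H_j. \tag{2.12}$$
Equivalently,
$$\widehat H(\xi)=\Omega(\xi)\big(1-E(N|\xi|^2)\big),\qquad E(t)=\sum_{j\in J}\beta(t-j)D(t-\theta_j).$$
Thus $\widehat H$ differs from $\Omega$ only on at most $CN$ thin spherical shells.

**Lemma 2.2.** *There is a constant $K_1$ with the following property. Let $N$ be large, let $\tau=e^{-K_1N}$, and let the shifts $\theta_j$ be arbitrary. Then there are a Schwartz function $f\ne0$ and a ball $T$ of radius at most $CN$ for which (2.10) holds, both with the kernel (2.12) and with the kernel $\check\Omega$.*

**Proof:** Let $\mathcal P$ be the set of numbers $\theta_j+l$ with $j\in J$, $l\in\mathbb Z$ and $|l-j|\le m+3$. It has at most $CN$ elements, each of modulus at most $CN$. Every point in the support of $E$ is within $\tau$ of $\mathcal P$. For $\zeta\in\mathbb C^d$ write $\zeta^2=\zeta_1^2+\dots+\zeta_d^2$, and put
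$$Z(\zeta)=\prod_{t\in\mathcal P}\big(\zeta^2-t/N\big)^m,\qquad\xi_0=(3,0,\dots,0).$$
There is $\kappa\ge1$, depending only on $d$, such that
$$|Z(\zeta)|\le e^{\kappa N(1+|\zeta-\xi_0|^2)},\qquad\max_{|s-3|\le1/2}|Z(s,0,\dots,0)|\ge e^{-\kappa N},$$
where $s$ is real. The first bound holds because $|\zeta^2-t/N|\le Ce^{|\zeta-\xi_0|^2}$. The second holds because a monic polynomial of degree $k$ has maximum modulus at least $4^{-k}$ on an interval of length $1$.

Define $f$ by
$$\widehat f(\zeta)=Z(\zeta)\exp\big(-60\kappa N(\zeta-\xi_0)^2\big).$$
Then $\|f\|_1\ge\|\widehat f\|_\infty\ge e^{-16\kappa N}$, and for $\xi,y\in\mathbb R^d$,
$$|\widehat f(\xi+iy)|\le\exp\Big(\kappa N\big(1-59|\xi-\xi_0|^2+61|y|^2\big)\Big). \tag{2.13}$$
Shifting the contour in the inversion formula by $ix/|x|$ gives $|f(x)|\le Ce^{62\kappa N-2\pi|x|}$. Let $T=\{|x|\le20\kappa N\}$. For large $N$, the $L^1$ and $L^p$ norms of $f$ outside $T$ are at most $e^{-40\kappa N}$. Hölder's inequality on $T$ then gives $\|f\|_p\ge e^{-17\kappa N}$.

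The Fourier transform of $f-\check\Omega*f$ is $h_1$, and that of $f-H*f$ is $h_1+h_2$, where
$$h_1=(1-\Omega)\widehat f,\qquad h_2(\xi)=\Omega(\xi)E(N|\xi|^2)\widehat f(\xi).$$
On the support of $h_1$ we have $|\xi-\xi_0|\ge1$. For such $\xi$, (2.13) bounds $|\widehat f|$ by $e^{-46\kappa N|\xi-\xi_0|^2}$ on the complex ball of radius $1/10$ about $\xi$. Cauchy's estimates and (2.1) yield $\|\check h_1\|_p\le Ce^{-45\kappa N}$.

At a point $\xi$ in the support of $h_2$, we have $|\xi^2-t/N|\le\tau$ for some $t\in\mathcal P$. Now $\widehat f$ is the product of $(\zeta^2-t/N)^m$ and an entire function bounded by $e^{CN}$ on $|\zeta|\le6$. Its derivatives of order at most $d+1$ at $\xi$ are therefore bounded by
$$e^{CN}\tau^{m-d-1}=e^{CN}\tau^{d+3}.$$
Those of $\Omega(\xi)E(N|\xi|^2)$ are bounded by $CN^{d+1}\tau^{-d-2}$. By (2.1), $\|\check h_2\|_p\le e^{CN}\tau$, with $C$ independent of $\tau$. We choose $K_1$ so that this is at most $e^{-45\kappa N}$. For either kernel, the left side of (2.10) is then at most $Ce^{-40\kappa N}$, which proves the lemma. ■

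**Lemma 2.3.** *Let $1\le p\le p_d$ and $\tau=e^{-K_1N}$. For large $N$, the shifts can be chosen so that the kernel (2.12) satisfies $\|H\|_q\le CN^{\gamma-d/p}$.*

**Proof:** First suppose that $p>1$, so that $2d/(d-1)\le q<\infty$. Let $\sigma$ be surface measure on the unit sphere. In polar coordinates,
$$H_j(x)=\frac1N\int\nu_j(t)\,a_x(t/N)\,dt,\qquad a_x(s)=\tfrac12s^{d/2-1}\omega(s)\,\widehat\sigma(\sqrt s\,x),$$
where $a_x$ vanishes outside $[1,25]$. The function $\widehat\sigma$ and each of its derivatives are $O((1+|x|)^{-(d-1)/2})$, being Fourier transforms of smooth densities on the sphere [10, Chapter VIII]. Hence
$$|a_x^{(k)}(s)|\le C(1+|x|)^{k-(d-1)/2},\qquad0\le k\le m.$$
The function $\nu_j$ is supported in an interval of length $m+2$ and has $\|\nu_j\|_1\le2$. By (2.11) and the zeros of $\widehat\beta$, it is orthogonal to polynomials of degree less than $m$. Estimating $H_j$ directly, and also after subtracting a Taylor polynomial of $a_x$, we find
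$$|H_j(x)|\le\frac CN(1+|x|)^{-\frac{d-1}2}\min\Big\{1,\Big(\frac{1+|x|}N\Big)^m\Big\}\le\frac CN(N+|x|)^{-\frac{d-1}2}.$$

Choose the $\theta_j$ independently and uniformly in $[0,1]$, as in jittered sampling. The average of $D(t-\theta_j)$ is $1$, so the $H_j(x)$ are independent with mean zero. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E|H(x)|^q\le C\,\mathbb E\Big(\sum_{j\in J}|H_j(x)|^2\Big)^{q/2}\le CN^{-q/2}(N+|x|)^{-q(d-1)/2}. \tag{2.14}$$

If $p<p_d$, then $q(d-1)/2>d$, and integration gives $\mathbb E\|H\|_q^q\le CN^{d-qd/2}$. So for some choice of shifts,
$$\|H\|_q\le CN^{d/q-d/2}=CN^{\gamma-d/p}.$$

If $p=p_d$, then $q(d-1)/2=d$. By (2.1), $|H(x)|\le e^{CN}(1+|x|)^{-d-1}$ for all shifts. We can therefore take $R=e^{CN}$ with $\int_{|x|>R}|H|^q\le e^{-N}$. Integrating (2.14) over $|x|\le R$ gives $\mathbb E\|H\|_q^q\le CN^{1-q/2}$. So for some choice of shifts,
$$\|H\|_q\le CN^{1/q-1/2}=CN^{\gamma-d/p}.$$

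Finally let $p=1$. Here we take all $\theta_j=0$, so that by (2.11),
$$H=-\sum_{k\ne0}\widehat b(\tau k)\,U_{kN},\qquad U_\lambda(x)=\int\Omega(\xi)e^{2\pi i(\lambda|\xi|^2+x\cdot\xi)}\,d\xi.$$
The inverse transform of $e^{2\pi i\lambda|\xi|^2}$ has constant modulus $(2|\lambda|)^{-d/2}$, so $|U_\lambda|\le C|\lambda|^{-d/2}$. Unless $|\lambda|\le|x|\le20|\lambda|$, we have $|2\lambda\xi+x|\ge c(|\lambda|+|x|)$ on the support of $\Omega$, and integration by parts gives $|U_\lambda(x)|\le C|\lambda|^{-d}$. Since $|\widehat b|\le1$ and $d\ge2$,
$$|H(x)|\le CN^{-d/2}\sum_{\substack{k\ge1\\ |x|/(20N)\le k\le|x|/N}}k^{-d/2}+CN^{-d}\sum_{k\ge1}k^{-d}\le CN^{-d/2}.$$
This is the required bound, because $\gamma-d=-d/2$. ■

**Proof of Theorem 2.2:** The ball in Lemma 2.2 has $|T|^{1/p}\le CN^{d/p}$. For $p>p_d$ use the kernel $\check\Omega$, whose $L^q$ norm is a constant. For $p\le p_d$ use the kernel of Lemma 2.3, and apply Lemma 2.2 with the shifts chosen there. ■

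Together, the two theorems determine the order of the uncertainty product.

**Corollary 2.2.** *Let $\Lambda(\epsilon)$ be the infimum of $\|g\|_p\|H\|_q$ over convex windows $g\in L^p$ with $\|g\|_\infty=1$ and kernels $H\in L^q$ for which (1.1) has a solution with $\delta=\eta=\epsilon$. For all sufficiently small $\epsilon>0$,*
$$c\Big(\log\frac1\epsilon\Big)^\gamma\le\Lambda(\epsilon)\le C\Big(\log\frac1\epsilon\Big)^\gamma.$$
*If the infimum is restricted to $|\widehat H|\le1$, or further to the case where $g$ and $\widehat H$ are characteristic functions, the same bounds hold with $d/p$ in place of $\gamma$.*

**Proof:** The lower bounds follow from Corollary 2.1. For the first upper bound, apply Theorem 2.2 with $N=\lceil\log\frac1\epsilon\rceil$, normalize $f$, and take $g=\chi_T$ and $F=f$.

For the second, take $f$ and $T$ from Lemma 2.2 with the same $N$, normalize $f$, and put $g=\chi_T$, $F=\check\Omega*f$ and $\widehat H=\chi_{[-5,5]^d}$. Then $H*F=F$, so (1.1) holds. Since $q>1$, the norm $\|H\|_q$ is a finite constant, and $\|g\|_p\le CN^{d/p}$. ■

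We comment briefly on the cases left out. For $p=\infty$ there is no growth, as one sees by taking $f$ continuous with compact support and $H$ an approximate identity. The arguments for $p>p_d$ do not use $d\ge2$, so on the line they give the exponent $1/p$ for $1<p<\infty$. We do not determine the order when $d=p=1$. Convexity was used to place $T$ in an ellipsoid of comparable volume, and we make no claim for arbitrary sets of finite measure.

## 3. Signal recovery

We now turn to the recovery problem of [6, Section 3]. Let $T\subset\mathbb R^d$ be a convex set of finite measure and let $H\in L^1\cap L^q$. On $L^p$ define $Px=H*x$ and $Qx=\chi_Tx$. A signal $x\in L^p$ is erased on $T$ and corrupted by noise $n$, so that the data are
$$r=(x-Qx)+n,\qquad\text{where}\quad\|x-Px\|_p\le\epsilon,\quad\|n\|_p\le\epsilon. \tag{3.1}$$
The hypotheses of [6, Theorem 3.1] on $P$ and $Q$ hold with $A=\|H\|_q$ and $B=|T|^{1/p}$, if the functionals there are taken to be the elements of $L^q$ with $L^1$ norm at most $1$. When $AB<1$, that theorem gives a linear reconstruction with error at most $2\epsilon/(1-AB)$.

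To treat larger products, define
$$\mathcal A(T,H)=\inf_{\mathcal R}\ \sup\frac{\|x-\mathcal R(r)\|_p}\epsilon.$$
The infimum is over all maps $\mathcal R:L^p\to L^p$, linear or not, and the supremum is over all $x$ and $n$ satisfying (3.1). By homogeneity, this quantity does not depend on $\epsilon>0$. Let $\mathcal A(s)$ be the supremum of $\mathcal A(T,H)$ over all such pairs with $|T|^{1/p}\|H\|_q\le s$.

**Theorem 3.1.** *Let $d\ge2$ and $1\le p<\infty$. Then $\mathcal A(s)$ is finite for every $s>0$, and for all sufficiently large $s$,*
$$\exp\big(cs^{1/\gamma}\big)\le\mathcal A(s)\le\exp\big(Cs^{1/\gamma}\big).$$

**Proof:** Given $r$, let $\mathcal R(r)$ be any $y\in L^p$ with
$$\|y-Py\|_p\le\epsilon,\qquad\|(y-Qy)-r\|_p\le\epsilon,$$
and put $\mathcal R(r)=0$ if there is none. Under (3.1), $x$ itself satisfies these conditions. So $z=x-\mathcal R(r)$ has $\|z-Pz\|_p\le2\epsilon$ and $\|z-Qz\|_p\le2\epsilon$. Theorem 2.1 gives
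$$\|z\|_p\le C\exp\big(Cs^{1/\gamma}\big)\,\epsilon,$$
which proves finiteness and the upper bound.

For the lower bound, take $T$, $H$ and $f$ from Theorem 2.2 with $\|f\|_p=1$ and $N=\lfloor cs^{1/\gamma}\rfloor$. Here $c$ is chosen so that $|T|^{1/p}\|H\|_q\le s$. Let $\epsilon=e^{-N}$. By (2.10), the signals $x=\pm f$ with noise $n=\mp(f-Qf)$ both satisfy (3.1), and both produce $r=0$. Whatever the value of $\mathcal R(0)$, its distance from one of $f$ and $-f$ is at least $1$. Hence $\mathcal A(s)\ge e^N$. ■

For example, in $L^p(\mathbb R^2)$ the quantity $\log\mathcal A(s)$ has order $s$ for $1\le p<4/3$, order $s^{4/5}$ for $p=4/3$, and order $s^{p/2}$ for $4/3<p<\infty$.
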